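\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Inference in an explosive branching network]{Inference in an explosive branching network:\\ which conversations are drowned out?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the reply network of Hasanli, Mandjes and Wang, in which each pair of individuals exchanges messages according to a branching process with immigration, and only the totals sent and received by each individual are recorded. We drop the stability condition and ask what can be learned about one conversation while others grow exponentially.

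\noindent For Poisson immigration and offspring, and all parameter values outside an explicit null set, we decide for every parameter whether it can be locally estimated from one trajectory, and we find its optimal rate. The answer depends on two bottleneck values of the network. An explosive pair with growth rate $\rho$ is lost entirely if and only if its members are joined by a walk of odd length through pairs with growth rates above $\rho^2$. Otherwise its two reply means are estimable at an exponential rate, or at rate $N^{-1/2}$ after $N$ time slots, or only through their product.

\noindent The estimators are explicit. The matching lower bounds hold for all estimators, and follow by hiding a slow conversation in the fluctuations of faster ones.
\end{abstract}

\maketitle

\section{Introduction}

When messages provoke enough replies, a conversation grows exponentially. For an observer who sees only the total activity of each individual, this has two opposite effects. The conversation produces a very large amount of data about itself, and its fluctuations contaminate the totals from which other conversations must be inferred. This paper determines the balance between the two.

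\smallskip

{\it Model \& objectives ---}
We work with the model of \cite{HMW}. Individual $i$ writes spontaneously to $j$ at rate $\lambda_{ij}$, and each message from $i$ to $j$ triggers on average $m_{ij}$ replies in the next time slot. The pair has growth rate $\rho=\sqrt{m_{ij}m_{ji}}$. In \cite{HMW} all growth rates are below one, and for Bernoulli offspring all parameters are estimated at rate $N^{-1/2}$ from $N$ slots of totals. We take Poisson offspring, so that growth rates may exceed one. Which parameters can then be recovered, and how fast?

Two numbers attached to the pair $\{i,j\}$ decide this. Insert the other pairs into an empty graph in decreasing order of growth rate. Let $b$ be the growth rate at which a walk of odd length first joins $i$ and $j$. Let $c$ be the growth rate at which, for the first time, $i$ and $j$ are connected or both lie in non-bipartite components. For $\rho>1$, our main result (Theorem~\ref{main}) gives the following.
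\begin{itemize}
\item[$\circ$] The product $m_{ij}m_{ji}$ is locally estimable if and only if $b<\rho^2$. Its optimal rate is $(\sqrt{b\vee\rho}/\rho)^N$.
\item[$\circ$] The separate factors have optimal rate $(\sqrt{c\vee\rho}/\rho)^N$ if $c<\rho^2$. If $c>\rho^2$, they have optimal rate $N^{-1/2}$ when $b<\rho$, and no consistent estimator when $b>\rho$.
\end{itemize}
For $\rho<1$, all four parameters of the pair have optimal rate $N^{-1/2}$ if $b<1$, and none is estimable if $b>1$. The word `locally' refers to a finite ambiguity, which Section~\ref{sec:gen} shows to be unavoidable in general.

\smallskip

{\it Literature \& contribution ---}
Recovering pairwise traffic from totals is the subject of network tomography \cite{Vardi}. The branching models closest to ours are \cite{HMW} and the age-structured model of \cite{BMW}, both treated in the ergodic regime. From \cite{HMW} we also take the decomposition of a pair into two independent interlaced processes.

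For supercritical multitype processes, the comparison between one eigenvalue and the square root of another goes back to Kesten and Stigum \cite{KS}. Estimation of the mean matrix is studied in \cite{MT}. From generation totals alone, Asmussen and Keiding \cite{AK} estimate the leading eigenvalue and Carvalho \cite{Carvalho} estimates several eigenvalues jointly. Our fitting of exponential trends is in the same spirit, and uses the classical method of Prony; see \cite{BY}.

Non-existence of consistent estimators was proved by Lockhart \cite{Lockhart} for the Galton--Watson process, by Wei and Winnicki \cite{WW} for the immigration mean of a supercritical process, and by Braunsteins, Hautphenne and Kerlidis \cite{BHK} for controlled processes. We use their idea of summing distances between one-step transitions. Example~3.9 of \cite{BHK} exhibits a square-root threshold for a perturbation of the conditional mean. These results concern one fully observed population.

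Our contribution is a classification, with matching upper and lower bounds, for a network of latent populations that interfere through the observation scheme. We have not found the graph criteria, the intermediate regimes, or lower bounds for such aggregated data in earlier work.

\smallskip

{\it Organization ---}
Section~\ref{sec:model} fixes the model and the notion of optimal rate. Section~\ref{sec:mom} describes the latent processes and how they enter the totals. Section~\ref{sec:est} constructs estimators and couplings and proves the main theorem. Section~\ref{sec:gen} treats estimation without prior information, and Section~\ref{sec:conc} concludes.

\section{Model and notations}\label{sec:model}

There are $d\geqslant3$ individuals, and $X_{ij,n}$ counts the messages from $i$ to $j\ne i$ in slot $n$. The system starts empty at $n=0$. Given the past, the counts in the next slot are independent, with
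\[
X_{ij,n+1}\sim\Poi(\lambda_{ij}+m_{ji}X_{ji,n}).
\]
The parameter $\theta$ collects all $\lambda_{ij}>0$ and $m_{ij}>0$. We observe
\[
Y_{i,n}:=\sum_{j\ne i}X_{ij,n},\qquad Z_{i,n}:=\sum_{j\ne i}X_{ji,n},\qquad n\leqslant N.
\]
Their law is denoted by $P_\theta^N$, and $\|P-Q\|$ is total variation distance.

An unordered pair $f=\{k,l\}$ has $r_f:=m_{kl}m_{lk}$ and growth rate $\rho_f:=\sqrt{r_f}$. It is \emph{stable} if $\rho_f<1$ and \emph{explosive} if $\rho_f>1$. We assume throughout that $\theta$ is \emph{generic}: the numbers $1$, $\rho_f$, $\rho_f^2$, with $f$ ranging over all pairs, are distinct, and $m_{kl}\neq m_{lk}$ for all $k\ne l$. Fixing the order of these numbers and the signs of the differences $m_{kl}-m_{lk}$ defines a \emph{chamber}. The chambers are open, finite in number, and cover the parameter space up to a null set.

Let $\psi$ be one of $\lambda_{ij}$, $m_{ij}$, $r_{\{i,j\}}$. We call $\delta_N(\theta)$ the \emph{optimal rate} of $\psi$ on a chamber $\mathcal C$ if the following hold.
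\begin{itemize}
\item[(U)] There is an estimator, which may depend on $\mathcal C$, with $\hat\psi_N-\psi(\theta)=\OP(\delta_N(\theta))$ uniformly on compact subsets of $\mathcal C$.
\item[(L)] For each $\theta\in\mathcal C$ there is a continuous curve $\theta(\eps)$ with $\theta(0)=\theta$ and $\psi(\theta(\eps))=\exp(\eps)\psi(\theta)$, such that $\|P^N_{\theta(\eps_N)}-P^N_\theta\|\to0$ whenever $\eps_N=o(\delta_N(\theta))$.
\end{itemize}

\begin{remark}
Optimal rate $1$ implies that no estimator is consistent on any nonempty open subset of $\mathcal C$. Indeed, consistency near $\theta$ would force $\|P^N_{\theta(\eps)}-P^N_\theta\|\to1$ for each small $\eps\ne0$, and hence along some $\eps_N\to0$. This is a limitation of a single trajectory. The law of the data always determines $\theta$, since $\Cov(Y_{i,1},Z_{j,1})=\lambda_{ij}$ and $\Cov(Y_{i,1},Y_{j,2})=\lambda_{ij}m_{ij}$.\hfill$\Diamond$
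\end{remark}

Fix a target pair $e=\{i,j\}$, with arcs $a=(i,j)$ and $\bar a=(j,i)$. Let $G(s)$ be the graph on the individuals whose edges are the pairs $f\ne e$ with $\rho_f\geqslant s$. A graph \emph{ties} $i$ and $j$ if they lie in the same component, or if both lie in non-bipartite components. With $\max\emptyset:=0$, define
\begin{align*}
b_e&:=\max\{s>0: G(s)\text{ contains a walk of odd length from $i$ to $j$}\},\\
c_e&:=\max\{s>0: G(s)\text{ ties $i$ and $j$}\}.
\end{align*}
Then $b_e\leqslant c_e$. We drop the index $e$ from $\rho_e,r_e,b_e,c_e$. All constants $C$ and all $\OP$ bounds in Section~\ref{sec:mom} and Subsection~\ref{ssec:est} are uniform on compact subsets of a chamber.

\section{Moments without stationarity}\label{sec:mom}

\subsection{Trends and fluctuations}
For an arc $\alpha$ with reverse $\bar\alpha$, let $S_{\alpha,n}$ be $X_{\alpha,n}$ for even $n$ and $X_{\bar\alpha,n}$ for odd $n$. We call $S_\alpha$ a \emph{strand}. The strands are independent Markov chains, since each transition involves only one of them. Suppressing $\alpha$, we have
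\[
S_{n+1}\sim\Poi(\Lambda_n),\qquad \Lambda_n:=\lambda(n)+m(n)S_n,
\]
where $(\lambda(n),m(n))$ is $(\lambda_{\bar\alpha},m_\alpha)$ for even $n$ and $(\lambda_\alpha,m_{\bar\alpha})$ for odd $n$. Put
\[
g(n):=m(0)\cdots m(n-1),\qquad \eta_{n+1}:=S_{n+1}-\Lambda_n,\qquad D_n:=m(n+1)\eta_{n+1}+\eta_{n+2}.
\]
If $\rho_\alpha$ is the growth rate of the underlying pair, then $g(n+2)=\rho_\alpha^2g(n)$, and $S_{n+2}-\rho_\alpha^2S_n-D_n$ is deterministic and bounded.

\begin{lemma}\label{growth}
If $\rho_\alpha>1$, then $S_n/g(n)$ converges almost surely and in $L^2$ to a limit $W>0$. With $R_n:=S_n-Wg(n)$, we have $\E R_n^2\leqslant C\rho_\alpha^n$ and $\E\eta_n^4\leqslant C\rho_\alpha^{2n}$.
\end{lemma}

\begin{proof}
We have $S_n/g(n)=\sum_{k=1}^n(\lambda(k-1)+\eta_k)/g(k)$. The $\eta_k$ are martingale differences with $\E\eta_k^2=\E S_k\leqslant C\rho_\alpha^k$. This gives the convergence and the bound on $R_n$. Next, $\E\eta_{n+1}^4=\E[\Lambda_n+3\Lambda_n^2]\leqslant C\rho_\alpha^{2n}$. Finally, infinitely many immigrants arrive at even times. Their families are independent, and each contributes a positive amount to $W$ with the same positive probability.
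\end{proof}

The next identity shows that the fluctuations of both strands of a pair encode the same number $m_\alpha+m_{\bar\alpha}$. It therefore survives superposition of the strands.

\begin{lemma}\label{identity}
Let $B$ be a bilinear form with $B(\eta_k,\eta_l)=w\,g(k)\bs1_{\{k=l\}}$ for $k,l\geqslant1$. Then, for $n\geqslant1$,
\[
B(D_{n-1},D_n)=w\,g(n+2),\qquad B(D_n,D_n+D_{n+1})=(1+m_\alpha+m_{\bar\alpha})\,w\,g(n+2).
\]
\end{lemma}

\begin{proof}
Use $m(n+1)g(n+1)=g(n+2)$. The values of $B$ at $(D_{n-1},D_n)$, $(D_n,D_n)$ and $(D_n,D_{n+1})$ are $w\,g(n+2)$ times $1$, $1+m(n+1)$ and $m(n+2)$, respectively.
\end{proof}

\subsection{Linear combinations of the totals}
Let $O_n\in\mathbb Z^{2d}$ be $(Y_n,Z_n)$ for even $n$ and $(Z_n,Y_n)$ for odd $n$. With $\bs e_k$ the unit vectors of $\mathbb R^d$,
\begin{equation}\label{obs}
O_n=\sum_\alpha S_{\alpha,n}v_\alpha,\qquad v_{kl}:=(\bs e_k,\bs e_l).
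\end{equation}
For a graph $G$, let $V(G)$ be the span of the $v_\alpha$ over both orientations of all its edges.

\begin{lemma}\label{graph}
{\rm(i)} If $G$ has an odd walk from $i$ to $j$, then $v_a,v_{\bar a}\in V(G)$. Otherwise neither vector is in $V(G)$.

{\rm(ii)} The vectors $v_a,v_{\bar a}$ are linearly dependent modulo $V(G)$ if and only if $G$ ties $i$ and $j$. In that case $v_{\bar a}-\sigma v_a\in V(G)$ for some $\sigma\in\{-1,1\}$.

{\rm(iii)} Every integer vector in $V(G)$ is an integer combination of the generators.
\end{lemma}

\begin{proof}
Form the graph with vertices $k^+,k^-$ for each individual $k$, and edges $k^+l^-$ and $l^+k^-$ for each edge $\{k,l\}$ of $G$. After a sign change in the last $d$ coordinates, $v_{kl}$ is the incidence vector $k^+-l^-$. A spanning forest then gives (iii), and $\mathbb R^{2d}/V(G)$ has the components $[\,\cdot\,]$ as a basis. In this basis,
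\[
v_a=[i^+]-[j^-],\qquad v_{\bar a}=[j^+]-[i^-].
\]
Now $[k^+]=[l^-]$ means that $G$ has an odd walk from $k$ to $l$, which proves (i). Similarly, $[k^+]=[l^+]$ and $[k^-]=[l^-]$ both mean that it has an even walk. If the two vectors are nonzero, they are dependent only if they are equal or opposite. They are equal precisely when an even walk joins $i$ and $j$. They are opposite precisely when $[i^+]=[i^-]$ and $[j^+]=[j^-]$, that is, when both components are non-bipartite.
\end{proof}

For $u\in\mathbb R^{2d}$, put $z_n:=u\cdot O_n$. We say that $u$ \emph{sees} a pair $f$ if $u\cdot v_\alpha\ne0$ for an arc $\alpha$ of $f$. Let $s(u)$ be the maximum of $1$ and the growth rates of the pairs seen. We say that $u$ \emph{hears} $f$ if it sees $f$ and $\rho_f^2>s(u)$. Stable strands are bounded in $L^2$, so Lemma~\ref{growth} gives
\begin{equation}\label{trend}
z_n=\sum_{f\text{ heard}}\beta_f(n)+\OP\big(s(u)^{n/2}\big),\qquad
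\beta_f(n):=\sum_{\alpha\text{ arc of }f}(u\cdot v_\alpha)W_\alpha g_\alpha(n).
\end{equation}
Here $\beta_f(n+2)=r_f\beta_f(n)$. By Lemma~\ref{density} in the appendix, the laws of $\beta_f(0)$ and $\beta_f(1)$ are atomless and continuous in $\theta$. Hence $\beta_f(n)/\rho_f^n$ and its reciprocal are both $\OP(1)$.

\section{Estimation and optimal rates}\label{sec:est}

\subsection{Estimators}\label{ssec:est}
The terms of \eqref{trend} have very different sizes. We need a form of Prony's method whose constants do not depend on these sizes.

\begin{lemma}\label{prony}
Let $r_1,\dots,r_K$ be distinct positive numbers, and suppose that $|y_t-\sum_k\beta_kr_k^t|\leqslant\omega$ for $0\leqslant t<2K$. If $\omega/\min_k|\beta_k|$ is small enough, then the equations $y_t=\sum_{k=1}^K\hat\beta_k\hat r_k^{\,t}$, $0\leqslant t<2K$, have a solution that is unique up to ordering, and
\[
|\hat\beta_k-\beta_k|+|\beta_k|\,|\hat r_k-r_k|\leqslant C\omega .
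\]
The constants depend only on $(r_1,\dots,r_K)$, locally uniformly.
\end{lemma}

\begin{proof}
Let $x$ collect the unknowns $\hat\beta_k-\beta_k$ and $\beta_k(\hat r_k-r_k)$. The equations read $Ax+E(x)=y'$, with $|y'|\leqslant C\omega$. The matrix $A$ has columns $(r_k^t)_t$ and $(tr_k^{t-1})_t$, and is invertible by Hermite interpolation. The polynomial remainder satisfies $|E(x)|\leqslant C|x|^2/\min_k|\beta_k|$ for $|x|\leqslant\min_k|\beta_k|$. So $x\mapsto A^{-1}(y'-E(x))$ maps a ball of radius $O(\omega)$ into itself and has a fixed point. At this point the $\hat r_k$ are distinct and the $\hat\beta_k$ are nonzero. The difference of two solutions is a signed measure on at most $2K$ points whose moments of order below $2K$ vanish, so it is zero.
\end{proof}

Let $p:=\binom d2$, and let $n_0$ be the largest even integer not exceeding $N-4p$. Given $u$, let $\hat K$ be the number of singular values of the matrix $(z_{n_0+2t+2t'})_{0\leqslant t,t'<p}$ that exceed $N\sqrt{1+|z_{n_0}|}$. Solve the equations of Lemma~\ref{prony} with $\hat K$ terms, once for $y_t=z_{n_0+2t}$ and once for $y_t=z_{n_0+1+2t}$, and sort each solution by $\hat r_k$. If there is no unique solution, return an arbitrary value. This procedure does not use the chamber.

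\begin{lemma}\label{listen}
With probability tending to one, $\hat K$ is the number of pairs heard by $u$. For each such pair $f$, and $n\in\{n_0,n_0+1\}$, the output of the corresponding rank satisfies
\[
|\hat r_f-r_f|+\big|\hat\beta_f(n)/\beta_f(n)-1\big|=\OP\big((\sqrt{s(u)}/\rho_f)^N\big).
\]
\end{lemma}

\begin{proof}
By \eqref{trend}, the matrix is $A\diag(\beta_f(n_0))A^\top+\OP(s(u)^{N/2})$, with $A$ a Vandermonde matrix of full column rank. The nonzero singular values of the first term are at least $\min_f|\beta_f(n_0)|/C$, which exceeds $s(u)^{N/2}$ by an exponential factor. The threshold has exact order $Ns(u)^{N/2}$ in probability, because for $s(u)>1$ the fastest pair seen dominates $z_n$. Weyl's inequality proves the first claim, and Lemma~\ref{prony} the second.
\end{proof}

\begin{lemma}\label{upper}
On a given chamber, the following errors are attainable.
\begin{itemize}
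\item[(a)] If $\rho>1$ and $b<\rho^2$: error $\OP((\sqrt{b\vee\rho}/\rho)^N)$ for $r$.
\item[(b)] If $\rho>1$ and $c<\rho^2$: error $\OP((\sqrt{c\vee\rho}/\rho)^N)$ for $m_a,m_{\bar a}$.
\item[(c)] If $\rho>1$ and $b<\rho$: error $\OP(N^{-1/2})$ for $m_a,m_{\bar a}$.
\item[(d)] If $\rho<1$ and $b<1$: error $\OP(N^{-1/2})$ for $m_a,m_{\bar a},\lambda_a,\lambda_{\bar a}$.
\end{itemize}
\end{lemma}

\begin{proof}
The chamber determines all graphs used below, as well as the rank of $e$ among the pairs seen or heard.

(a) By Lemma~\ref{graph}(i), there is a vector $u$ with $u\cdot v_a=1$ that sees no pair with growth rate above $b\vee\rho$. It hears $e$, and Lemma~\ref{listen} applies.

(b) By Lemma~\ref{graph}(ii), there is a vector $u$ with $u\cdot v_a=1$ and $u\cdot v_{\bar a}=0$ that sees no pair with growth rate above $c\vee\rho$. Then $m_a=\beta_e(n_0+1)/\beta_e(n_0)$, and Lemma~\ref{listen} applies. The case of $m_{\bar a}$ is symmetric.

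(c) Take $u$ as in (a), so that $s(u)=\rho$, and put $\tau:=u\cdot v_{\bar a}$. We use the end of the sample to remove the trends from an earlier stretch. Extend the fit backwards by $\hat\beta_f(n-2):=\hat\beta_f(n)/\hat r_f$. For heard $f$, uniformly in $n\leqslant N/2+3$,
\[
\rho^{-n/2}|\hat\beta_f(n)-\beta_f(n)|=\OP\big(N(\sqrt\rho/\rho_f)^{N-n}\big),
\]
which is exponentially small in $N$. Set $\hat R_n:=z_n-\sum_f\hat\beta_f(n)$ and $\hat D_n:=\hat R_{n+2}-\hat r\hat R_n$. The pairs not heard, and the remainders $R_n$ of the heard pairs other than $e$, have $L^2$ norms $O(\gamma^n)$ for some $\gamma<\sqrt\rho$. Hence
\[
\max_{N/4-1\leqslant n\leqslant N/2+1}\rho^{-n/2}\big|\hat D_n-D_{a,n}-\tau D_{\bar a,n}\big|
\]
is exponentially small in probability. We claim that, with sums over the even $n\in[N/4,N/2]$,
\begin{equation}\label{ratio}
\frac{\sum_n\hat r^{-n/2}\hat D_n(\hat D_n+\hat D_{n+1})}{\sum_n\hat r^{-n/2}\hat D_{n-1}\hat D_n}=1+m_a+m_{\bar a}+\OP(N^{-1/2}).
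\end{equation}
Turn both sums into averages, replace $\hat r$ by $r$ and $\hat D$ by $D_a+\tau D_{\bar a}$, and expand in the normalized innovations $\rho^{-k/2}\eta_{\alpha,k}$. A product of two different innovations is a martingale difference with respect to the later time, and so is $\rho^{-k}(\eta_{\alpha,k}^2-\Lambda_{\alpha,k-1})$. These terms have bounded variances by Lemma~\ref{growth}, so their averages are $\OP(N^{-1/2})$. Moreover, $\rho^{-k}(\Lambda_{\alpha,k-1}-W_\alpha g_\alpha(k))$ is exponentially small in $L^2$. What remains is computed by Lemma~\ref{identity} with $w=W_\alpha$. Up to $\OP(N^{-1/2})$, the denominator is $r(W_a+\tau^2W_{\bar a})>0$ and the numerator is $1+m_a+m_{\bar a}$ times this value. This proves \eqref{ratio}.

We have now estimated the sum and the product of $m_a$ and $m_{\bar a}$. These two numbers are the simple roots of a quadratic, and the chamber specifies their order.

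(d) Choose $u$ with $u\cdot v_a=1$ that sees no explosive pair, and again put $\tau:=u\cdot v_{\bar a}$. A stable strand has bounded moments of all orders, and a version that is stationary under even shifts. Messages present at a given time have descendants $t$ slots later with probability $O(\rho_\alpha^t)$, and the rest of the strand is independent of the past up to that time. By H\"older's inequality, the bias and the autocovariances of polynomials in $z_n,\dots,z_{n+h}$ thus decay geometrically, for fixed $h$. Averaging over even shifts estimates each stationary joint cumulant $\kappa$ of $z$ with error $\OP(N^{-1/2})$. It remains to write the parameters as smooth functions of finitely many such cumulants. For the rest of this proof all strands are stationary.

Write $z_n=\sum_fz_{f,n}$, a sum of independent contributions of the pairs seen. The conditional mean of $z_{f,n+2t}-r_f^tz_{f,n}$ given the latent past up to $n$ is constant. Therefore, for $q\geqslant2$ and $n_1\leqslant\dots\leqslant n_q$,
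\[
\kappa(z_{n_1},\dots,z_{n_{q-1}},z_{n_q+2t})=\sum_fr_f^t\,\kappa(z_{f,n_1},\dots,z_{f,n_q}).
\]
For $q=2$ and $n_1=n_2=0$ the coefficients are positive, so Lemma~\ref{prony} recovers the $r_f$. Solving Vandermonde systems then recovers every cumulant of order at least two of $x_n:=z_{e,n}=S_{a,n}+\tau S_{\bar a,n}$.

For one strand and $k\geqslant1$, $\E[\eta_k^2\mid S_0]$ is affine in $S_0$ with slope $g(k)$. Hence, for $k,l\geqslant1$,
\[
\kappa(S_0,S_0,\eta_k,\eta_l)=\Cov\big((S_0-\E S_0)^2,\eta_k\eta_l\big)=\kappa(S_0,S_0,S_0)\,g(k)\bs1_{\{k=l\}}.
\]
The third cumulant is positive, since $S_0$ is compound Poisson with positive jumps. With $\tilde x_n:=x_{n+2}-rx_n$, Lemma~\ref{identity} applied to both strands gives
\[
1+m_a+m_{\bar a}=\frac{\kappa(x_0,x_0,\tilde x_1,\tilde x_1+\tilde x_2)}{\kappa(x_0,x_0,\tilde x_0,\tilde x_1)},
\]
with a positive denominator. This determines $m_a$ and $m_{\bar a}$ as in (c). Next,
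\[
\Var X_a=\frac{\Cov(x_0,x_1-m_{\bar a}x_0)}{m_a-m_{\bar a}},\qquad
\Var X_{\bar a}=\frac{\Cov(x_1,x_2-m_ax_1)}{m_{\bar a}-m_a}.
\]
Finally, $\E X_a=\Var X_a-m_{\bar a}^2\Var X_{\bar a}$ and $\lambda_a=\E X_a-m_{\bar a}\E X_{\bar a}$, and likewise for $\bar a$.
\end{proof}

\subsection{Couplings}
Fix $\theta$, and let $\theta'=\theta'_N\to\theta$ differ from it only in the parameters of $e$. Write $\bs S_n:=(S_{a,n},S_{\bar a,n})^\top$, and similarly $\bs W$ and $\bs R_n$. Primes refer to $\theta'$. For a coupling of $\bs S$ and $\bs S'$, which may depend on $N$, put $\Delta_n:=\bs S_n'-\bs S_n$. If $c>0$, let $\sigma$ be a sign given by Lemma~\ref{graph}(ii) for $G(c)$, and put $\ell:=(1,\sigma)^\top$.

The first lemma shows that the rest of the network can absorb a discrepancy $\Delta_n$ that grows more slowly than $c^{n/2}$, provided that $\ell^\top\Delta_n$ grows more slowly than $b^{n/2}$.

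\begin{lemma}\label{mask}
Suppose that $c>1$ and $\sum_{n\leqslant N}c^{-n/2}|\Delta_n|\to0$ in probability. Suppose also that one of the following holds:
\begin{itemize}
\item[(i)] with probability tending to one, $\ell^\top\Delta_n=0$ for all $n\leqslant N$;
\item[(ii)] $b>1$, and $\sum_{n\leqslant N}b^{-n/2}|\ell^\top\Delta_n|\to0$ in probability.
\end{itemize}
Then $\|P_{\theta'}^N-P_\theta^N\|\to0$.
\end{lemma}

\begin{proof}
In \eqref{obs}, the contribution of $e$ changes by
\[
(\ell^\top\Delta_n)\,v_a+\Delta_{\bar a,n}(v_{\bar a}-\sigma v_a).
\]
By Lemma~\ref{graph}, $v_{\bar a}-\sigma v_a$ is an integer combination of the $v_\alpha$ with $\alpha$ in $G(c)$. In case (ii), the same is true of $v_a$ and $G(b)$. So, outside an event of vanishing probability determined by $\Delta$, the change equals $\sum_\alpha h_{\alpha,n}v_\alpha$. Here the sum is over arcs of explosive pairs other than $e$, the $h_{\alpha,n}$ are integers determined by $\Delta_n$, $h_{\alpha,0}=0$, and $\sum_{n\leqslant N}\rho_\alpha^{-n/2}|h_{\alpha,n}|\to0$ in probability.

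Take the other strands independent of $(\bs S,\bs S')$, and condition on $(\bs S,\bs S')$. The data under $\theta'$ arise from the data under $\theta$ on replacing each $S_\alpha$ by $S_\alpha+h_\alpha$. It thus suffices to compare the laws of a strand $S$ and of $S+h$, for a deterministic sequence $h$.

At state $S_n$, the two transition laws are $\Poi(\Lambda_n)$ and $h_{n+1}+\Poi(\lambda(n)+m(n)(S_n-h_n)^+)$. Shifting $\Poi(\Lambda)$ by one moves it in total variation by its largest atom, which is at most $\Lambda^{-1/2}$. Also $\|\Poi(\Lambda)-\Poi(\Lambda')\|\leqslant|\Lambda-\Lambda'|\Lambda^{-1/2}$. The sum $H$ of Lemma~\ref{hellinger} therefore satisfies
\begin{equation}\label{shift}
H\leqslant\sum_{n<N}\frac{|h_{n+1}|+m(n)|h_n|}{\sqrt{\Lambda_n}}.
\end{equation}
By Lemma~\ref{growth}, $\inf_n\rho_\alpha^{-n}\Lambda_n>0$ almost surely. Hence $H\to0$ in probability. Apply Lemma~\ref{hellinger} and average over $(\bs S,\bs S')$.
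\end{proof}

The second lemma allows us to adjust the random amplitudes of the trends.

\begin{lemma}\label{amplitude}
Let $\rho>1$, and let $T=T^{(N)}$ be $2\times2$ matrices tending to $I$. There are couplings under which $\mathbb P(\bs W'=T\bs W)\to1$, and integers $k=k_N\to\infty$ with $\mathbb P(\Delta_0=\dots=\Delta_k=0)\to1$. For every $s>\rho$,
\begin{equation}\label{rem}
\sum_{n>k}s^{-n/2}\big(|\bs R_n|+|\bs R_n'|\big)\to0\quad\text{in probability}.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $k$, the distance between the laws of $(\bs S_0,\dots,\bs S_k,T\bs W)$ and $(\bs S'_0,\dots,\bs S'_k,\bs W')$ tends to zero. This follows from Lemma~\ref{density} and the continuity of linear changes of variable in $L^1(\mathbb R^2)$. It remains true if $k\to\infty$ slowly enough. Couple the two vectors maximally, and complete both paths according to their conditional laws. By Lemma~\ref{growth}, the sum in \eqref{rem} has mean $O((\rho/s)^{k/2})$.
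\end{proof}

We now specialize to the perturbation that preserves $r$,
\begin{equation}\label{split}
m_a'=\exp(\eps)m_a,\qquad m_{\bar a}'=\exp(-\eps)m_{\bar a}.
\end{equation}
Let $M_n:=\diag(m_a(n),m_{\bar a}(n))$ and $\Gamma_n:=\diag(g_a(n),g_{\bar a}(n))$. Since $m_a\ne m_{\bar a}$, the rows $\ell^\top$ and $\ell^\top M_0'$ are independent for small $\eps$. Hence $\ell^\top T_0=\ell^\top$ and $\ell^\top M_0'T_0=\ell^\top M_0$ define a matrix $T_0$. Put $T_n:=\Gamma_n'T_0\Gamma_n^{-1}$. Because $r'=r$, this is $T_0$ for even $n$ and $M_0'T_0M_0^{-1}$ for odd $n$. Consequently, for all $n$,
\begin{equation}\label{T}
T_n=I+O(\eps),\qquad \ell^\top T_n=\ell^\top,\qquad T_{n+1}M_n=M_n'T_n .
\end{equation}
The third lemma uses these matrices to match $\ell^\top\bs S_n$ exactly.

\begin{lemma}\label{exact}
Let $\rho>1$, and let $\theta'$ be given by \eqref{split} with $N\eps^2\to0$. There are couplings and integers $k=k_N\to\infty$ such that, with probability tending to one, $\Delta_n=0$ for $n\leqslant k$, and
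\[
\ell^\top\Delta_n=0,\qquad|\Delta_n|\leqslant C(1+|\eps|\,|\bs S_n|)\qquad\text{for all }n\leqslant N.
\]
\end{lemma}

\begin{proof}
Choose $k\to\infty$ with $k<N$ and $\eps^2\rho^k\to0$. The parallelogram $\Pi:=\{x:\ell^\top x,\,x_2\in[-\frac12,\frac12)\}$ is a fundamental domain of $\mathbb Z^2$. Add independent uniform points of $\Pi$ to each $\bs S_n$ and $\bs S_n'$. This gives Markov chains $x_n$ and $x_n'$, from which the counts can be read off. Define a third Markov chain by $y_n:=x_n$ for $n\leqslant k$ and $y_n:=T_nx_n$ for $n>k$. We bound the sum $H$ of Lemma~\ref{hellinger} for $y$ and $x'$, along $y$.

The steps from $n<k$ compare Poisson laws whose means have ratio $1+O(\eps)$. Their expected contribution is $O(\eps^2\rho^k)$.

For $n\geqslant k$, work on the event that both coordinates of $\rho^{-n}\bs S_n$ lie in $[1/L,L]$ for all $n\geqslant k$. Its probability is close to one for large $L$ and $k$, and constants may now depend on $L$. We use the local limit theorem for the Poisson law in its $\ell^1$ form: the probabilities of $\Poi(\Lambda)$ and the values of the $\mathcal N(\Lambda,\Lambda)$ density on $\mathbb Z$ are at $\ell^1$ distance $O(\Lambda^{-1/2})$. Spreading each lattice point over a translate of $\Pi$, or changing means and variances by $O(1)$, adds an error of the same order. The transition laws of $y$ and $x'$ at state $y_n$ are therefore within total variation distance $O(\rho^{-n/2})$ of
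\[
\mathcal N\big(T_{n+1}M_nx_n,\;T_{n+1}\diag(M_nx_n)T_{n+1}^\top\big)
\quad\text{and}\quad
\mathcal N\big(M_n'y_n,\;\diag(M_n'y_n)\big).
\]
The covariance matrices have eigenvalues of exact order $\rho^n$ and differ by $O(\eps\rho^n)$. By \eqref{T}, the means coincide for $n>k$, and differ by $O(\eps\rho^k)$ for $n=k$. The squared Hellinger distance of the two normal laws is thus $O(\eps^2+\eps^2\rho^k\bs1_{\{n=k\}})$. These steps contribute $O(\rho^{-k/2}+N\eps^2+\eps^2\rho^k)$ in total.

Hence $H\to0$ in probability, and we can couple so that $y_n=x_n'$ for all $n\leqslant N$ with probability tending to one. On this event $\Delta_n=0$ for $n\leqslant k$, and $|x_n'-x_n|\leqslant C|\eps||x_n|$. Moreover $\ell^\top x_n'=\ell^\top x_n$, and rounding to the nearest integer gives $\ell^\top\bs S_n'=\ell^\top\bs S_n$.
\end{proof}

\subsection{Optimal rates}
We can now state the classification. On a given chamber, each pair belongs to exactly one row of the table.

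\begin{theorem}[Optimal rates]\label{main}
For every $d\geqslant3$, every chamber and every pair $\{i,j\}$, the optimal rates are as follows. An entry $1$ means that no consistent estimator exists.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{cl|c|c|c}
&\text{regime}&m_{ij}m_{ji}&m_{ij},\ m_{ji}&\lambda_{ij},\ \lambda_{ji}\\\hline
\mathrm{I}&\rho<1,\ b<1&N^{-1/2}&N^{-1/2}&N^{-1/2}\\
\mathrm{II}&\rho>1,\ c<\rho^2&(\sqrt{b\vee\rho}/\rho)^N&(\sqrt{c\vee\rho}/\rho)^N&1\\
\mathrm{III}&\rho>1,\ b<\rho,\ c>\rho^2&\rho^{-N/2}&N^{-1/2}&1\\
\mathrm{IV}&1<\rho<b<\rho^2<c&(\sqrt b/\rho)^N&1&1\\
\mathrm{V}&b>1\vee\rho^2&1&1&1
\end{array}
\]
\end{theorem}

\begin{proof}
Property (U) is Lemma~\ref{upper}, and is trivial for the entries $1$. For (L) we use three curves. For $\lambda_a$, multiply $\lambda_a$ by $\exp(\eps)$. For $r$, multiply both $m_a$ and $m_{\bar a}$ by $\exp(\eps/2)$. For $m_a$, use \eqref{split}. The parameters of $\bar a$ are treated symmetrically. Let $\eps=\eps_N$ be of smaller order than the claimed rate.

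\smallskip
\emph{Step 1: bounds that hold even if $\bs S$ is observed.} The squared Hellinger distance between $\Poi(\Lambda)$ and $\Poi(\Lambda')$ is at most $(\Lambda-\Lambda')^2/\Lambda$. Apply Lemma~\ref{hellinger} to $\bs S$ and $\bs S'$. On each curve $H\leqslant C\eps^2\sum_{n<N}(1+|\bs S_n|)$. This has mean $O(\eps^2N)$ if $\rho<1$, and $O(\eps^2\rho^N)$ if $\rho>1$. That settles row I and every rate equal to $\rho^{-N/2}$, namely that of $r$ when $b<\rho$ and that of $m_a$ when $c<\rho$. On the first curve, $H\leqslant C\eps^2\sum_n(\Lambda_{a,n}^{-1}+\Lambda_{\bar a,n}^{-1})$, and the series converges almost surely if $\rho>1$. That settles the last column of rows II--IV; this is the phenomenon of \cite{WW}.

\smallskip
\emph{Step 2: row V.} Choose $\gamma$ with $1\vee\rho<\gamma<\sqrt b$. On any of the curves, couple the Poisson transitions monotonically. For each of the two strands,
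\[
\E|S'_{n+1}-S_{n+1}|=\E|\Lambda_n'-\Lambda_n|\leqslant m'(n)\,\E|S_n'-S_n|+C|\eps|(1+\E S_n).
\]
Thus $\E|\Delta_n|\leqslant C|\eps|\gamma^n$ for small $\eps$, and $\sum_nb^{-n/2}\E|\Delta_n|\to0$. As $c\geqslant b>1$, Lemma~\ref{mask}(ii) applies.

\smallskip
\emph{Step 3: the product, when $\rho<b<\rho^2$.} Here $\Gamma_n'=\exp(n\eps/2)\Gamma_n$ and $N\eps\to0$. Use Lemma~\ref{amplitude} with $T=\exp(-N\eps/2)I$, so that the two trends meet at time $N$. With probability tending to one, $\Delta_n=0$ for $n\leqslant k$, and
\[
|\Delta_n|\leqslant C|\eps|(N-n)\rho^n|\bs W|+|\bs R_n|+|\bs R_n'|,\qquad k<n\leqslant N.
\]
Since $\rho>\sqrt b$, \eqref{rem} gives $\sum_{n\leqslant N}b^{-n/2}|\Delta_n|=\OP(|\eps|(\rho/\sqrt b)^N)+o_{\mathbb P}(1)$. This tends to zero, and Lemma~\ref{mask}(ii) applies.

\smallskip
\emph{Step 4: the factors, in row II with $c>\rho$ and in row III.} In both cases $N\eps^2\to0$ and $\eps\sum_{n\leqslant N}(\rho/\sqrt c)^n\to0$. Under the coupling of Lemma~\ref{exact}, with probability tending to one,
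\[
\sum_{n\leqslant N}c^{-n/2}|\Delta_n|\leqslant C\sum_{k<n\leqslant N}c^{-n/2}(1+|\eps|\,|\bs S_n|).
\]
The right side tends to zero in mean, so Lemma~\ref{mask}(i) applies.

\smallskip
\emph{Step 5: the factors, in row IV.} Use Lemma~\ref{amplitude} with $T=T_0$. With probability tending to one, $\Delta_n=0$ for $n\leqslant k$, and
\[
\Delta_n=(T_n-I)\Gamma_n\bs W+\bs R_n'-\bs R_n,\qquad n>k.
\]
By \eqref{T}, the first term is $O(|\eps|\rho^n|\bs W|)$ and is annihilated by $\ell^\top$. Since $\rho<\sqrt c$ and $\rho<b\leqslant c$, \eqref{rem} shows that Lemma~\ref{mask}(ii) applies. This covers the last entry of the table.
\end{proof}

\section{General network structures}\label{sec:gen}

We first show that the four regimes of an explosive pair all occur in a small network.

\begin{example}
Let $d=4$ and $(\rho_{13},\rho_{23},\rho_{34},\rho_{24},\rho_{14})=(30,25,6,4,\frac12)$. For $e=\{1,2\}$, the walk $1,3,2$ gives $c=25$, and the walk $1,3,4,2$ gives $b=4$. Apart from finitely many non-generic values of $\rho$, the pair is in regime V for $\rho<2$, in IV for $2<\rho<4$, in III for $4<\rho<5$, and in II for $\rho>5$. Raising all growth rates to a common positive power preserves the regimes. They therefore also occur arbitrarily close to criticality.\hfill$\Diamond$
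\end{example}

The lower bounds of Theorem~\ref{main} hold even when the chamber is known. The estimators use it to attach labels to what they find. The next result describes what can be done without it.

\begin{theorem}[Unknown chamber]\label{global}
{\rm(i)} One estimator, not depending on the chamber, recovers the set $\{r_f:\rho_f^2>1\vee b_f\}$ consistently in Hausdorff distance at every generic $\theta$.

{\rm(ii)} One estimator, not depending on the chamber, recovers $m_{ij}$ and $m_{ji}$ with exponentially small error at every generic $\theta$ for which $\rho^2$ exceeds the growth rate of every pair containing $i$ or $j$.

{\rm(iii)} For $d\geqslant4$, the chamber cannot be estimated consistently.
\end{theorem}

\begin{proof}
(i) Run the procedure of Lemma~\ref{listen} for the finitely many $u$ chosen in Lemma~\ref{upper}(a), over all chambers and pairs, and pool the estimates $\hat r_f$. Every pair in the target set is heard by one of these vectors. Conversely, if any $u$ hears $f$, then Lemma~\ref{graph}(i) gives $1\vee b_f\leqslant s(u)<\rho_f^2$.

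(ii) Both $u=(\bs e_i,0)$ and $u'=(0,\bs e_j)$ hear $e$, and no other pair is seen by both. With probability tending to one, the closest match between their lists of estimates $\hat r_f$ therefore identifies $e$. Since $u\cdot v_a=1$ and $u\cdot v_{\bar a}=0$, we obtain $m_a$ as in Lemma~\ref{upper}(b), and $m_{\bar a}=r/m_a$.

(iii) Let $\{1,2\}$ and $\{1,3\}$ be explosive, with all four immigration rates equal to $L$, and let all other pairs be stable. Obtain $\theta'$ by exchanging the parameters of $\{2,4\}$ and $\{3,4\}$, which changes the chamber. Couple the two models by exchanging the corresponding strands. Since
\[
v_{24}-v_{34}=v_{21}-v_{31},\qquad v_{42}-v_{43}=v_{12}-v_{13},
\]
the exchange has the same effect on the data as shifting the four explosive strands by differences of stable strands. These shifts have bounded means and do not depend on $L$. The series in \eqref{shift}, extended over all $n$, is thus almost surely finite. Construct the explosive strands so that they increase with $L$. As $\Lambda_n\geqslant L$, the series tends to zero as $L\to\infty$, by dominated convergence. Lemma~\ref{hellinger} gives $\sup_N\|P^N_\theta-P^N_{\theta'}\|<1$ for large $L$.
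\end{proof}

\begin{remark}
In a large network with random parameters the two theorems meet. Suppose that the growth rates are independent, with a common density whose support has upper endpoint $\rho_*\in(1,\infty)$. As $d\to\infty$, a fixed pair is joined by more and more edge-disjoint paths of length three, so $b$ and $c$ tend to $\rho_*$ almost surely. If $\rho>\sqrt{\rho_*}$, its reply means are recovered exponentially fast with no prior information. If $\rho<\sqrt{\rho_*}$, then for all large $d$ none of its parameters can be estimated consistently, even when those of all other pairs are known.\hfill$\Diamond$
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

Without stability, identifiability no longer implies that parameters can be learned. A conversation can be detected through its trend if the trend exceeds the noise that cannot be cancelled from the totals. It can be detected through its own fluctuations if all faster explosive conversations can be cancelled. Theorem~\ref{main} shows that these two sources already give the optimal rates. Three questions are left open.

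\begin{itemize}
\item[$\circ$] \emph{Chamber boundaries.} Our results exclude critical pairs, equal growth rates, the resonances $\rho_e^2=\rho_f$, and the case $m_{ij}=m_{ji}$. Other rates may appear there.
\item[$\circ$] \emph{Labels.} Theorem~\ref{global} gives a sufficient condition for attributing a growth rate to its pair, and an obstruction. It does not give an exact criterion.
\item[$\circ$] \emph{Other offspring laws.} The estimator \eqref{ratio} uses the equality of the Poisson mean and variance. Regime III may change if the offspring variances are free parameters.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AK} S. Asmussen and N. Keiding. Martingale central limit theorems and asymptotic estimation theory for multitype branching processes. \emph{Adv. Appl. Probab.} 10 (1978).
\bibitem{AN} K. Athreya and P. Ney. \emph{Branching Processes}. Springer, 1972.
\bibitem{BMW} S. Baldassarri, M. Mandjes and J. Wang. Parameter inference for partially observed branching processes. arXiv:2607.08157 (2026).
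\bibitem{BY} D. Batenkov and Y. Yomdin. On the accuracy of solving confluent Prony systems. \emph{SIAM J. Appl. Math.} 73 (2013).
\bibitem{BHK} P. Braunsteins, S. Hautphenne and J. Kerlidis. Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389 (2025).
\bibitem{Carvalho} M. L. Carvalho. A joint estimator for the eigenvalues of the reproduction mean matrix of a multitype Galton--Watson process. \emph{Linear Algebra Appl.} 264 (1997).
\bibitem{HMW} G. Hasanli, M. Mandjes and J. Wang. Inference in an interactive multi-type branching network with partial information. arXiv:2611.00152 (2026).
\bibitem{JS} J. Jacod and A. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{KS} H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37 (1966).
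\bibitem{Lockhart} R. Lockhart. On the non-existence of consistent estimates in Galton--Watson processes. \emph{J. Appl. Probab.} 19 (1982).
\bibitem{MT} F. Maaouia and A. Touati. Identification of multitype branching processes. \emph{Ann. Statist.} 33 (2005).
\bibitem{Vardi} Y. Vardi. Network tomography: estimating source-destination traffic intensities from link data. \emph{J. Amer. Statist. Assoc.} 91 (1996).
\bibitem{WW} C. Z. Wei and J. Winnicki. Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18 (1990).
\end{thebibliography}

\appendix
\section{Two auxiliary lemmas}

The squared Hellinger distance of two laws is one minus their affinity $\int\sqrt{dP\,dQ}$. It is at most their total variation distance. The following is a discrete form of the Hellinger process bounds in \cite[Ch.~V]{JS}.

\begin{lemma}\label{hellinger}
Let $P$ and $Q$ be the laws of two Markov chains on the times $0,\dots,N$, with the same initial law. For a path $x$, let $H(x)$ be the sum over $n<N$ of the squared Hellinger distances between their transition laws from $x_n$. Then, for $0<\delta<1$,
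\[
\|P-Q\|\leqslant2\sqrt{2\delta}+P(H>\delta).
\]
\end{lemma}

\begin{proof}
Let $\tilde Q$ use the transitions of $Q$ as long as the running sum, including the current step, is at most $\delta$, and those of $P$ afterwards. By backward induction, the affinity of $P$ and $\tilde Q$ is at least the infimum over paths of the product of their one-step affinities. This is at least $1-\delta$, so $\|P-\tilde Q\|\leqslant\sqrt{2\delta}$. The laws $Q$ and $\tilde Q$ agree on $\{H\leqslant\delta\}$. Hence $\|Q-\tilde Q\|\leqslant\tilde Q(H>\delta)\leqslant P(H>\delta)+\sqrt{2\delta}$.
\end{proof}

\begin{lemma}\label{density}
For an explosive strand and fixed $k$, the vector $(S_0,\dots,S_k,W)$ has a density with respect to the product of counting measure and Lebesgue measure. Its law is continuous in $\theta$ in total variation.
\end{lemma}

\begin{proof}
At even times, the descendants of one message sent at an even time form a Galton--Watson process. Its offspring generating function is
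\[
F(s)=\exp\big(m(0)(\exp(m(1)(s-1))-1)\big),
\]
with mean $\rho_\alpha^2$. Let $q<1$ be its extinction probability and $\phi$ the characteristic function of its martingale limit. This limit has mass $q$ at zero and a density on $(0,\infty)$, and $\phi(\rho_\alpha^2t)=F(\phi(t))$ \cite[Ch.~I]{AN}. The martingale converges in $L^2$ locally uniformly in $\theta$, as in Lemma~\ref{growth}, so $\phi$ is jointly continuous in $(\theta,t)$.

On a compact parameter set we can therefore choose $q_1<1$, strictly above all values of $q$, with $|\phi(t)|\leqslant q_1$ for $1\leqslant|t|\leqslant\rho_\alpha^2$. By convexity, $|F(s)-q|\leqslant\gamma|s-q|$ on $[0,q_1]$, with a uniform $\gamma<1$. The iterates $F_n$ have nonnegative coefficients, so for complex $|s|\leqslant q_1$,
\[
|F_n(s)-q|\leqslant\big(F_n(q_1)-F_n(0)\big)+\big(q-F_n(0)\big)\leqslant3\gamma^n.
\]
The functional equation now gives $|\phi(t)-q|\leqslant C(1+|t|)^{-\delta}$, with a uniform $\delta>0$.

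Take an even $n\geqslant k$, and let $J$ be the number of messages at time $n$ whose families have a positive limit. Given $(S_0,\dots,S_n,J)$, the variable $g(n)W$ is a sum of $J$ independent terms with characteristic function $(\phi-q)/(1-q)$ and an independent contribution of later immigrants. The law of the latter is weakly continuous in $\theta$, again by locally uniform $L^2$ convergence. If $J>1/\delta$, the conditional characteristic function is thus continuous in $\theta$ and has an integrable bound. By Fourier inversion and Scheff\'e's lemma, the conditional law has a density that is continuous in $\theta$ in $L^1$.

The discrete law of $(S_0,\dots,S_n,J)$ is also continuous in $\theta$. Finally, given $S_n$, the variable $J$ is binomial with parameters $S_n$ and $1-q$, so $\mathbb P(J\leqslant1/\delta)\to0$ as $n\to\infty$. Both claims follow.
\end{proof}

\end{document}
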